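# A TIGHT LAW FOR SPARSITY, INPUT SCOPE AND ERROR IN SPARSE AUTOENCODERS OF INDEPENDENT CONCEPTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The features of a sparse autoencoder (SAE) can depend on many inputs when the representation mixes those inputs. We show that sparsity alone can force such dependence. Let the representation consist of $n$ orthonormal concepts, each present independently with probability $\pi\le1/2$, so that $k=n\pi$ are present on average. Suppose each feature depends on at most $s$ concepts and the relative squared error is at most $\varepsilon\le1/2$. For large $n$, the least possible mean number of active features is

$$\Theta\!\left(\frac{k}{1+s\pi+s\varepsilon}\right).$$

The lower bound holds for every $n$, width and encoder, and ReLU SAEs give the upper bound. As $\pi\to0$, we obtain the leading constant wherever one term of the denominator dominates. We also treat approximate scopes for small $\pi$ and width polynomial in $1/\pi$. There, an SAE with at most $k/2-1$ active features on average, small constant error and bounded active decoder norm leaves $\Omega(k)$ activation variance unexplained by scopes of size $\pi^{-1+\eta}$, for any fixed $0<\eta<1$.

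## 1 INTRODUCTION

An SAE explanation is easiest to read when few features are active and each depends on few inputs. Training rewards the first property and does not measure the second. Whether the two are compatible is a quantitative question about all codes with a linear decoder.

Anonymous (2026) formalizes the second property through input scopes. That paper shows that mixing the inputs at interaction order $r$ can multiply the scope budget of a fixed SAE by $r$. It also bounds scopes from below using the interactions in the representation. Activation sparsity enters none of these lower bounds. The baseline of the separation is a vector of independent Bernoulli concepts, for which the optimal dictionary of width $n$ has one input per feature. We ask how much sparser a code for this same baseline can become before its features stop being local.

The answer comes from the effect of removing one concept. A code with $K$ active features can follow at most $K$ independent removals by adjusting those features. Each further removal must switch on a new feature or leave an error. Narrow scopes limit the first option, and they also prevent a small error from having large derivatives.

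We make three contributions.

- We determine the tradeoff between sparsity, scope and error for independent concepts, up to absolute constants. For $\varepsilon\le1/4$ and large $n$, reducing the activation count from $k$ to $k/L$, with $L\ge2$, takes scope $\Theta(L/(\pi+\varepsilon))$.
- We give a lower bound for arbitrary representations of independent Bernoulli inputs. It uses the activation count and can force broad scopes when all interactions vanish.
- We extend the obstruction to approximate scopes at finite width, with a factor for the norm of the active decoder columns. For rare concepts and sufficiently large polynomial width, the sparse objective itself favors nonlocal codes.

## 2 RELATED WORK

The closest work is Anonymous (2026), from which we take the scope formalism, the omitted variance and the Bernoulli model. Its spectral bound asks for no scope larger than one when the representation is additive, which is the case of our main results. Lin et al. (2026) measure a related nonlocality in trained SAEs.

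Composite features and absorption are known ways to gain sparsity (Till, 2024; Chanin et al., 2024). Dorrell (2026) explains absorption through optimality conditions and studies the limit of very wide dictionaries. Chanin & Garriga-Alonso (2026) show in toy models that the true dictionary stops being optimal below the true sparsity. Mencattini et al. (2026) prove that distortion plus activation count equals the mean concept count for monosemantic codes, assuming orthogonal concepts, aligned atoms and zero biases. That identity is the analogue of $s=1$ here. We treat every $s$ with an unrestricted dictionary, and we know of no earlier lower bound on scope in terms of activation count.

Rate distortion and covering arguments bound the width needed for a given sparsity (Fletcher et al., 2006; Dalili & Mahdavi, 2026). Our main bound remains in force at unlimited width. Locally encodable source coding also limits the inputs of each code symbol (Mazumdar & Pal, 2017), but it charges for every symbol and permits nonlinear decoding.

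We use biased Fourier analysis (O'Donnell, 2014), low rank approximation (Eckart & Young, 1936), and the standard comparison of trace, rank and Frobenius norm (see Alon, 2009). Our constructions are one-hot block codes and random conjunctions. The latter idea goes back at least to Marr (1969).

## 3 LOCAL CODES FOR BINARY INPUTS

### 3.1 INPUTS AND CODES

Let $x\in\{0,1\}^n$ have independent Bernoulli$(\pi)$ coordinates, with $0<\pi\le1/2$. We identify $x$ with its set of present inputs and write

$$k=n\pi,\qquad v=\pi(1-\pi),\qquad \theta=\frac{\pi}{1-\pi}.$$

A *code* for a representation $h:\{0,1\}^n\to\mathbb R^d$ consists of real functions $z_1(x),\dots,z_m(x)$, a decoder $D=[d_1,\dots,d_m]$ and a bias $b$. Set

$$\widehat h=b+Dz,\qquad S(x)=\{j:z_j(x)\ne0\},\qquad K=\mathbb E|S(x)|,\qquad R=\mathbb E\|h-\widehat h\|^2 .$$

Every SAE defines a code. The lower bounds allow arbitrary encoders and activations of either sign.

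Except in Section 5, we study the *concept model*

$$h(x)=x-\pi\mathbf 1,\tag{1}$$

whose relative error is $R/(nv)$. The identity code $z=x$ has $R=0$ and $K=k$.

### 3.2 EXACT AND APPROXIMATE SCOPES

For an assignment $A=(A_1,\dots,A_m)$ of input sets to features, the omitted variance is

$$\Gamma_z(A)=\sum_j\mathbb E\big(z_j-\mathbb E[z_j\mid x_{A_j}]\big)^2 .$$

**Definition 1 (Local code).** For an integer $1\le s\le n$, a code is *$s$-local* if $\Gamma_z(A)=0$ for some assignment with all $|A_j|\le s$. In the concept model, $K^\star(n,s,\pi,\varepsilon)$ is the infimum of $K$ over $s$-local codes of any width with relative error at most $\varepsilon$.

We cap individual scopes because a total budget grows with width even when every feature is narrow.

## 4 THE LAW FOR SPARSITY, SCOPE AND ERROR

A single feature can account for several present concepts. The following theorem determines how much this saves when each feature sees only $s$ inputs.

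**Theorem 1 (Sparsity, scope and error).** *In the concept model, let $0\le\varepsilon<1$.*

1. *For every $n\ge s$,*

$$\boxed{K^\star\ \ge\ \frac{(1-\varepsilon)\,k}{\big(\sqrt{1+s\theta}+\sqrt{(s-1)\varepsilon}\,\big)^2}.}\tag{2}$$

2. *SAEs with one ReLU encoder layer give*

$$\limsup_{n\to\infty}\frac{K^\star}{k}\ \le\ \min\left\{\frac{1-(1-\pi)^s}{s\pi},\ \frac{1-\varepsilon}{(1-\pi)s\varepsilon}\right\},\tag{3}$$

*where the second term is infinite at $\varepsilon=0$.*

*In particular, if $\varepsilon\le1/2$ and $n$ is large in terms of $s,\pi,\varepsilon$, then*

$$\boxed{\frac18\cdot\frac{k}{1+s\pi+s\varepsilon}\ \le\ K^\star\ \le\ 5\cdot\frac{k}{1+s\pi+s\varepsilon}.}\tag{4}$$

Suppose $\pi\to0$ and one of $1$, $s\pi$, $s\varepsilon$ is of larger order than the other two. Then the bounds on $K^\star/k$ in (2) and (3) have ratio tending to one.

| Dominant term | Leading value of $K^\star$ | Code attaining it |
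|---|---|---|
| $1$ | $k$ | identity |
| $s\pi$ | $n/s$ | one feature per nonempty pattern in each block of $s$ inputs |
| $s\varepsilon$ | $(1-\varepsilon)k/(s\varepsilon)$ | random conjunctions of $s$ inputs |

The two nontrivial codes save activations differently. A block feature checks which concepts are absent, so every present concept is counted once. A conjunction spends its whole scope on present concepts, but each concept is then counted a random number of times. Appendices B and C prove the two parts of the theorem.

For $L\ge2$, $\varepsilon\le1/4$ and large $n$, (2) and (4) show that the least scope permitting $K\le k/L$ is $\Theta(L/(\pi+\varepsilon))$. For exact reconstruction we can also resolve the transition between the first two rows.

**Proposition 1 (Block codes are nearly optimal).** *In the concept model,*

$$e^{-\theta}\,\frac ns\big(1-(1-\pi)^s\big)\ \le\ K^\star(n,s,\pi,0)\ \le\ \Big\lceil\frac ns\Big\rceil\big(1-(1-\pi)^s\big).\tag{5}$$

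For example, when $\pi=10^{-3}$, every exact code with $K\le k/2$ has a feature that depends on more than 1500 inputs. The identity code needs one input per feature at $K=k$. Appendix D gives the proof. We next isolate the part of the lower bound that applies to any representation.

## 5 GENERAL LOWER CONSTRAINTS FROM ABLATION RANK

### 5.1 NEW DIRECTIONS REQUIRE SUPPRESSED FEATURES

Call an absent input a *suppressor* at $x$ if inserting it switches off an active feature. Define

$$V(x)=\{i\notin x:S(x)\not\subseteq S(x\cup i)\},\qquad U(x)=\{i\in x:S(x\setminus i)\not\subseteq S(x)\}.$$

Thus $V(x)$ is the set of suppressors, and $U(x)$ contains the inputs whose removal switches a feature on. Write $\partial_if(x)=f(x\cup i)-f(x\setminus i)$.

**Lemma 1 (Suppression).** *For every code and every $i\in x\setminus U(x)$, the vector $\partial_i\widehat h(x)$ lies in $\operatorname{span}\{d_j:j\in S(x)\}$. Moreover, $\mathbb E|U|=\theta\,\mathbb E|V|$. If the code is $s$-local, then $\mathbb E|V|\le sK$.*

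The factor $\theta$ appears because a rare input is seldom there to be removed. Appendix A gives the proof.

### 5.2 A SPECTRAL BOUND THAT USES SPARSITY

The *ablation matrix* $G_f(x)$ has columns $\partial_if(x)$ for $i\in x$. Split $h=h_{\le s}+h_{>s}$ by functional ANOVA order, and let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the singular values of $G_{h_{\le s}}(x)$.

**Theorem 2 (Ablation rank bound).** *Let $h:\{0,1\}^n\to\mathbb R^d$ be arbitrary. Every code with $R=0$ satisfies*

$$\boxed{K+\theta\,\mathbb E|V|\ \ge\ \mathbb E\operatorname{rank}G_h .}\tag{6}$$

*Every $s$-local code satisfies, for all $\lambda>0$,*

$$R\ \ge\ \mathbb E\|h_{>s}\|^2+\frac{1-\pi}{s}\Big(\mathbb E\sum_q\min\{\sigma_q^2,\lambda\}-\lambda(1+s\theta)K\Big).\tag{7}$$

In the concept model, (6) becomes

$$\frac{\mathbb E|V|}{n-k}\ \ge\ 1-\frac Kk .$$

An exact code that saves half of the activations therefore makes at least half of all absent concepts suppressors, on average. In this model (6) is attained to within one activation along the whole tradeoff.

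The theorem also covers superposition. If $h=Wx$ and any $d$ columns of $W\in\mathbb R^{d\times n}$ are independent, the right side of (6) is $\mathbb E\min\{|x|,d\}$. Appendix E proves the theorem and its tightness.

## 6 APPROXIMATE SCOPES AT FINITE WIDTH

Theorem 1 leaves two possible routes to narrow features. One could accept constant error and use conjunctions, or ask scopes to explain only most of the activation variance. We now limit both, returning to the concept model.

### 6.1 A LOWER BOUND ON OMITTED VARIANCE

Normalize the decoder columns to unit length, and let

$$\beta=\max_x\|D_{S(x)}\|_{\mathrm{op}},$$

where $D_{S(x)}$ contains only the active columns. This quantity can equal one at arbitrarily large width.

**Theorem 3 (Omission below the true sparsity).** *Consider a code of width $m$ for the concept model, with relative error $\varepsilon\le1/100$ and $K+1\le k/L$ for some $L\ge2$. Suppose $s\pi\le10^{-4}$. Let $\ell\ge1$ be an integer such that $\ell\ge s$ or $m(s\pi)^\ell\le1$. Then every assignment with all $|A_j|\le s$ satisfies*

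$$\boxed{\frac{\varepsilon}{L}+\frac{\beta^2\,\Gamma_z(A)}{k}\ \ge\ \frac1{11000\,\ell}.}\tag{8}$$

The proof, in Appendix F, reveals a slightly larger random set containing $x$. Nearly local features are predictable from this set, so their decoder columns lie in a known space of small dimension. The representation still varies in about $k$ directions.

Now let $a\ge1$ and $0<\eta<1$, and suppose $m\le\pi^{-a}$ and $\pi^\eta\le10^{-4}$. Taking $\ell=\lceil a/\eta\rceil$ shows that a code as in Theorem 3 satisfies

$$\frac\varepsilon L+\frac{\beta^2\Gamma_z(A)}k\ \ge\ c_{a,\eta}:=\frac{\eta}{22000\,a}\qquad\text{whenever all }|A_j|\le\pi^{-1+\eta}.\tag{9}$$

For fixed $\eta$, the error scale $L/a$ is optimal. If $a\ge2$ and $\max\{a^3,4L\}\le k\le\pi^{-a/2}$, conjunctions of size $\lfloor a/2\rfloor$ meet the width and sparsity constraints with error $O(L/a)$, as Appendix C shows.

The factor $\beta$ plays no role for exact scopes, but it cannot be dropped from (8). Give every nonzero $x$ its own $M$ copies of the column $x/\|x\|$, each with activation $\|x\|/M$. Then $R=0$, $K\le M$ and $\Gamma_z(A)\le k/M$ even for empty scopes.

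### 6.2 WHAT THE SPARSE OBJECTIVE SELECTS

**Corollary 1 (Nonlocal optima).** *Let $a\ge11$, $0<\eta<1$, $\pi^\eta\le10^{-4}$, $12\le k\le1/\pi$ and $0<\lambda\le c_{a,\eta}$. Among codes of width at most $\pi^{-a}$ for the concept model, some achieve $R+\lambda K\le\lambda k/3$. Each such code, including every minimizer, has*

$$\beta^2\,\Gamma_z(A)\ \ge\ \tfrac12c_{a,\eta}\,k\qquad\text{whenever all }|A_j|\le\pi^{-1+\eta}.$$

If $\beta=O(1)$ and the total activation variance is $O(k)$, a constant fraction of that variance is omitted. For fixed $k$, this holds even with scopes of order $n^{1-\eta}$.

Proposition 1 of Anonymous (2026) minimizes $\mathbb E\|z\|_1$ over exact nonnegative codes with unit columns, and finds the identity dictionary at width $n$. Its locality conclusion fails at larger polynomial width.

**Proposition 2 (The exact $\ell_1$ objective).** *In the concept model, if $s\theta\le1$, every $s$-local code with unit columns and $R=0$ has $\mathbb E\|z\|_1\ge k(1-\pi)^{s-1}$. If $\pi\le10^{-4}$, $12\le k\le1/\pi$ and the width is at least $\pi^{-11}$, every minimizer of the exact $\ell_1$ problem has a feature depending on more than $0.4/\pi$ inputs.*

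Appendix G proves both results.

## 7 DISCUSSION AND CONCLUSION

A broad measured scope need not indicate interactions in the model. It can be produced by the SAE when the activation count falls well below the rank of the input ablations. The expected ablation rank is therefore a useful reference value when a scope curve is reported.

Three limits remain. At positive error, we determine the law only up to a constant factor where two regimes meet. We do not know whether the dependence on $\eta$ in (9) is necessary, and its numerical constant is not optimized. Finally, the results concern independent binary inputs, and the matching codes can be very wide. We make no claim about how often trained language model SAEs operate in this regime.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

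The appendices contain all proofs. No result relies on an experiment.

## REFERENCES

Noga Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

Anonymous. Sparse autoencoders do not guarantee local features. Manuscript under review, 2026.

David Chanin and Adrià Garriga-Alonso. Sparse but wrong: Incorrect L0 leads to incorrect features in sparse autoencoders. In *ICML*, 2026. arXiv:2508.16560.

David Chanin et al. A is for absorption: Studying feature splitting and absorption in sparse autoencoders. arXiv:2409.14507, 2024.

Seyed Arshan Dalili and Mehrdad Mahdavi. Subspace-aware sparse autoencoders for effective mechanistic interpretability. arXiv:2606.06333, 2026.

William Dorrell. How optimality structures sparse dictionaries: Theory for interpreting SAE representations. arXiv:2606.02385, 2026.

Carl Eckart and Gale Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

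Alyson K. Fletcher, Sundeep Rangan, Vivek K. Goyal, and Kannan Ramchandran. Denoising by sparse approximation: Error bounds based on rate-distortion theory. *EURASIP Journal on Advances in Signal Processing*, 2006.

Chuqiao Lin, Shivaji Sondhi, and Xiao-Liang Qi. Measuring semantic abstractness of SAE features via nonlocality. arXiv:2608.10537, 2026.

David Marr. A theory of cerebellar cortex. *Journal of Physiology*, 202:437–470, 1969.

Arya Mazumdar and Soumyabrata Pal. Semisupervised clustering, AND-queries and locally encodable source coding. In *NeurIPS*, 2017.

Tommaso Mencattini, Francesco Montagna, and Francesco Locatello. The rate-distortion-polysemanticity tradeoff in SAEs. arXiv:2605.14694, 2026.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Demian Till. Do sparse autoencoders find "true features"? LessWrong, 2024.

## A DERIVATIVES AND SUPPRESSORS

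### A.1 DERIVATIVE IDENTITIES

The functions $\chi_T=\prod_{i\in T}\big((x_i-\pi)/\sqrt v\big)$ form an orthonormal basis. The ANOVA component of a scalar or vector function $f$ on $T$ is $f_T=\mathbb E[f\chi_T]\chi_T$. We have $\partial_i\chi_T=\chi_{T\setminus i}/\sqrt v$ for $i\in T$, and $\partial_i\chi_T=0$ otherwise. Hence

$$v\,\mathbb E\,\partial_if=\mathbb E[(x_i-\pi)f],\qquad v\,\mathbb E\|\partial_if\|^2=\sum_{T\ni i}\mathbb E\|f_T\|^2.\tag{10}$$

Since $\partial_if$ does not depend on $x_i$,

$$\mathbb E\sum_{i\in x}\|\partial_if\|^2=\frac1{1-\pi}\sum_T|T|\,\mathbb E\|f_T\|^2.\tag{11}$$

For an $s$-local code, $\widehat h_T=0$ whenever $|T|>s$.

### A.2 PROOF OF LEMMA 1

If $i\in x\setminus U(x)$, both $z(x)$ and $z(x\setminus i)$ are supported in $S(x)$. This gives the span claim.

For $i\in x$, we have $i\in U(x)$ exactly when $i\in V(x\setminus i)$. Also $\Pr[x]=\theta\Pr[x\setminus i]$. Summing over pairs $(x,i)$ gives $\mathbb E|U|=\theta\,\mathbb E|V|$.

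A suppressor changes an active feature, so it belongs to that feature's exact scope. For an $s$-local code this gives $|V(x)|\le s|S(x)|$. ∎

## B PROOF OF THE LOWER BOUND IN THEOREM 1

Replace $b$ and $D$ by their least squares values. This preserves $K$ and locality and does not increase the error. The right side of (2) decreases in $\varepsilon$, so we may assume the new relative error equals $\varepsilon$. Put $\alpha=1-\varepsilon>0$. Orthogonality of the residual gives

$$\mathbb E\langle h,\widehat h\rangle=\mathbb E\|\widehat h\|^2=\alpha nv .$$

Let $e_i$ be the standard basis vectors, and set $g_i=\langle e_i,\partial_i\widehat h\rangle$. Apply (10) to coordinate $i$ of $\widehat h$, multiply by $\pi/v$ and sum over $i$. This yields

$$\mathbb E\sum_{i\in x}g_i=\alpha k,\qquad \mathbb E\sum_{i\in x}g_i^2\le\alpha k.\tag{12}$$

The function $h$ has only order one components and has squared norm $nv$. By Cauchy–Schwarz, the order one part of $\widehat h$ has squared norm at least $\alpha^2nv$. All components of $\widehat h$ have order at most $s$, so (11) gives

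$$\mathbb E\sum_{i\in x}\|\partial_i\widehat h\|^2\le\frac{s\alpha nv-(s-1)\alpha^2nv}{1-\pi}=\alpha k\big(1+(s-1)\varepsilon\big).\tag{13}$$

Define $t$ by $\mathbb E\sum_{i\in U}g_i^2=t\alpha k$. By (12), $0\le t\le1$. We bound the first sum in (12) separately on $U$ and on $x\setminus U$.

On $U$, Cauchy–Schwarz and Lemma 1 give

$$\mathbb E\sum_{i\in U}g_i\le\sqrt{s\theta K}\,\sqrt{t\alpha k}.\tag{14}$$

Let $\Pi_x$ be the orthogonal projector onto the span of the active columns. For $i\in x\setminus U$, Lemma 1 gives $g_i=\langle\Pi_xe_i,\partial_i\widehat h\rangle$. Moreover, $\sum_i\|\Pi_xe_i\|^2=\operatorname{rank}\Pi_x\le|S(x)|$. The indices in $U$ contribute at least $t\alpha k$ to the left side of (13). Therefore

$$\mathbb E\sum_{i\in x\setminus U}g_i\le\sqrt K\,\sqrt{\alpha k\big(1-t+(s-1)\varepsilon\big)}.\tag{15}$$

Add (14) and (15), use (12), and divide by $\sqrt{\alpha k}$:

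$$\sqrt{\alpha k}\le\sqrt K\Big(\sqrt{(s-1)\varepsilon}+\sqrt{1-t}+\sqrt{s\theta t}\Big)\le\sqrt K\Big(\sqrt{(s-1)\varepsilon}+\sqrt{1+s\theta}\Big).$$

This is (2). Since $\theta\le2\pi$, the denominator in (2) is at most $4(1+s\pi+s\varepsilon)$, which gives the lower bound in (4). ∎

## C MATCHING CONSTRUCTIONS

For disjoint sets $P,N\subseteq[n]$, the indicator that all of $P$ is present and all of $N$ is absent equals

$$\mathrm{ReLU}\Big(1-\sum_{i\in P}(1-x_i)-\sum_{i\in N}x_i\Big).$$

The argument is affine in $h$. Both codes below use only such features.

### C.1 BLOCK CODES

Partition the inputs into $\lceil n/s\rceil$ blocks of size at most $s$. For each block $B$ and nonempty $P\subseteq B$, use the feature $\mathbf 1[x\cap B=P]$ with column $\mathbf 1_P$. With $b=-\pi\mathbf 1$, reconstruction is exact. Each block containing a present input has one active feature. This proves the upper bound in (5) and the first bound in (3).

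### C.2 RANDOM CONJUNCTIONS

We show that for every $m\ge1$ there is an $s$-local code of width $m$ with $K=m\pi^s$ whose relative error $\varepsilon'<1$ satisfies

$$\frac{\varepsilon'}{1-\varepsilon'}\le\frac1{1-\pi}\Big(\frac{k}{sK}+e^{s^2/k}-1\Big)=:\omega.\tag{16}$$

Draw independent uniform $s$-subsets $P_1,\dots,P_m$ of $[n]$, and put $z_j=\mathbf 1[P_j\subseteq x]$. Every draw has $K=m\pi^s$. Define

$$N_i=\sum_j\mathbf 1[\,i\in P_j,\ P_j\setminus i\subseteq x\,].$$

In this subsection, expectations include the random sets. The variable $N_i$ is independent of $x_i$ and has mean $\mu=m(s/n)\pi^{s-1}=sK/k$.

Let $Q,Q'$ be independent uniform $(s-1)$-subsets of $[n]\setminus i$. Separating the diagonal terms of $N_i^2$ gives

$$\mathbb EN_i^2\le\mu+\mu^2\,\mathbb E\,\pi^{-|Q\cap Q'|}.$$

For fixed $Q$, the bound $\Pr[T\subseteq Q']\le(s/n)^{|T|}$ gives

$$\mathbb E\,\pi^{-|Q\cap Q'|}=\sum_{T\subseteq Q}(\pi^{-1}-1)^{|T|}\Pr[T\subseteq Q']\le(1+s/k)^{s-1}\le e^{s^2/k}.$$

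Thus $\operatorname{Var}(N_i/\mu)\le(1-\pi)\omega$.

Take $\gamma=1/(1+\omega)$, $d_j=(\gamma/\mu)\mathbf 1_{P_j}$ and $b=-\gamma\pi\mathbf 1$. Coordinate $i$ of the residual is

$$(1-\gamma)(x_i-\pi)-\gamma x_i(N_i/\mu-1).$$

The two terms are orthogonal. The expected relative error is therefore at most $(1-\gamma)^2+\gamma^2\omega=\omega/(1+\omega)$. Some draw does at least this well, which proves (16).

Fix $\varepsilon>0$ and any $\kappa>(1-\varepsilon)/((1-\pi)s\varepsilon)$, and take $m=\lceil\kappa k\pi^{-s}\rceil$. As $n\to\infty$, we have $K/k\to\kappa$ and eventually $\omega\le\varepsilon/(1-\varepsilon)$. This completes (3). The right side of (3) is at most

$$\min\Big\{1,\frac1{s\pi},\frac2{s\varepsilon}\Big\}\le\frac4{1+s\pi+s\varepsilon},$$

so the upper bound in (4) follows. ∎

For the claim after (9), take $s=\lfloor a/2\rfloor$ and $m=\lfloor(k/L-1)\pi^{-s}\rfloor$. Then $m\le\pi^{-a}$, $k/(2L)\le K\le k/L-1$ and $s^2/k\le1/(4a)$. Equation (16) gives error $O(L/a)$.

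## D PROOF OF PROPOSITION 1

Only the lower bound remains. Enlarge each exact scope $A_j$ to size $s$. Call $(j,P)$ a *cell* if $P\subseteq A_j$ and $z_j$ is nonzero when $x\cap A_j=P$. Define

$$F(u)=\sum_{\text{cells }(j,P)}u^{|P|}.$$

For $u>0$, let $y$ have independent coordinates of mean $u/(1+u)$. Then $\mathbb E|S(y)|=F(u)/(1+u)^s$. In particular, $K=F(\theta)/(1+\theta)^s$.

The input distribution has full support, so reconstruction is exact at every $y$. For each $i\notin y$, we have $e_i=\widehat h(y\cup i)-\widehat h(y)$. If $S(y\cup i)\subseteq S(y)$, then $e_i$ lies in the span of the columns active at $y$. This holds for at most $|S(y)|$ indices.

Every other $i\notin y$ switches on a feature, and so yields a cell $(j,P)$ with $i\in P$ and $y\cap A_j=P\setminus i$. The expected number of such triples $(j,P,i)$ is $F'(u)/(1+u)^s$. Since $\mathbb E(n-|y|)=n/(1+u)$,

$$F(u)+F'(u)\ge n(1+u)^{s-1}.$$

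Hence $(e^uF(u))'\ge n(1+u)^{s-1}$. Integrating over $[0,\theta]$ and using $F(0)\ge0$ gives

$$e^\theta F(\theta)\ge\frac ns\big((1+\theta)^s-1\big).$$

Divide by $e^\theta(1+\theta)^s$ and use $(1+\theta)^{-1}=1-\pi$. ∎

## E PROOF OF THEOREM 2 AND TIGHTNESS

By Lemma 1, $r(x):=\operatorname{rank}G_{\widehat h}(x)\le|S(x)|+|U(x)|$. Taking expectations gives $\mathbb Er\le K+\theta\,\mathbb E|V|$, which is (6) when $R=0$.

For an $s$-local code, $\mathbb Er\le(1+s\theta)K$. Put $f=h_{\le s}-\widehat h$. Its components have order at most $s$, so $R=\mathbb E\|h_{>s}\|^2+\mathbb E\|f\|^2$.

The Eckart–Young theorem states that a matrix with singular values $\sigma_q$ has squared Frobenius distance at least $\sum_{q>r}\sigma_q^2$ from every matrix of rank $r$. Thus

$$\|G_f(x)\|_F^2\ge\sum_{q>r(x)}\sigma_q(x)^2\ge\sum_q\min\{\sigma_q(x)^2,\lambda\}-\lambda r(x).$$

By (11), $\mathbb E\|G_f\|_F^2\le s\,\mathbb E\|f\|^2/(1-\pi)$. Taking expectations in the display proves (7). ∎

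For tightness in the concept model, fix any $0\le n'\le n$. Encode $n'$ inputs as one block and use the identity code on the rest. Then $K\le\pi(n-n')+1$ and $\mathbb E|V|\le(1-\pi)n'$, so $K+\theta\,\mathbb E|V|\le k+1$.

## F PROOF OF THEOREM 3

Write $\Gamma=\Gamma_z(A)$ and $\delta=1/(20\ell)$. The hypotheses imply $k\ge2$.

### F.1 A RANDOM SUPERSET

Draw $y$ with independent Bernoulli$(\pi/(1-\delta))$ coordinates. Obtain $x$ by deleting each element of $y$ independently with probability $\delta$. Then $x$ has the required distribution. The vector $\xi=x-(1-\delta)y$ satisfies

$$\mathbb E[\xi\mid y]=0,\qquad\operatorname{Cov}(\xi\mid y)\preceq\delta I,\qquad\mathbb E\|\xi\|^2=\delta k,\qquad\mathbb E[\xi\mid x]=\frac{\delta\,h(x)}{1-\pi}.\tag{17}$$

The middle two statements follow from $\operatorname{Cov}(\xi\mid y)=\delta(1-\delta)\operatorname{diag}(y)$. For the last, the pairs $(x_i,y_i)$ are independent, $\xi_i$ has mean zero, and $\xi_i=\delta$ whenever $x_i=1$.

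### F.2 A PREDICTABLE DECODER SPAN

Call $(j,P)$ with $P\subseteq A_j$ *reliable* if $\Pr[z_j\ne0\mid x\cap A_j=P]\ge3/4$. The conditioning event has probability at least $\pi^{|P|}(1-\pi)^s$, so

$$\sum_{\text{reliable }(j,P)}\pi^{|P|}\le\tfrac43(1-\pi)^{-s}K.$$

Let $H(y)$ be the span of $b+\pi\mathbf 1$ and of all $d_j$ for which some reliable $(j,P)$ has $P\subseteq y$ and $|P|\le\ell$. Let $\Pi$ be the orthogonal projector onto $H(y)$. Since $(1-\delta)^\ell\ge19/20$ and $(1-\pi)^s\ge1-10^{-4}$,

$$\mathbb E\dim H(y)\le1+\tfrac43(1-\delta)^{-\ell}(1-\pi)^{-s}K\le\tfrac32(K+1)\le\frac{3k}{2L}.$$

The projector depends only on $y$. Thus (17) gives

$$\mathbb E\|\Pi\xi\|^2\le\frac{3\delta k}{2L}.\tag{18}$$

### F.3 THE PART OUTSIDE THE SPAN

Set $z'_j=z_j$ when $(j,x\cap A_j)$ is not reliable, and $z'_j=0$ otherwise. On an unreliable pattern, conditional Cauchy–Schwarz gives

$$\mathbb E[z_j\mid x_{A_j}]^2\le\tfrac34\,\mathbb E[z_j^2\mid x_{A_j}].$$

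The conditional second moment is then at most four times the conditional variance, so $\mathbb E\|z'\|^2\le4\Gamma$. Because $z'$ is supported in $S(x)$, we get $\mathbb E\|Dz'\|^2\le4\beta^2\Gamma$.

Let $\mathcal E$ be the event that $|x\cap A_j|>\ell$ for some $j$. It is empty if $\ell\ge s$. Otherwise $m(s\pi)^\ell\le1$, and a union bound over the $(\ell+1)$-subsets of the scopes gives

$$\mathbb E\big[\|x\|^2\mathbf 1_{\mathcal E}\big]\le m\binom{s}{\ell+1}\pi^{\ell+1}(k+\ell+1)\le s\pi\,\frac{k+\ell+1}{(\ell+1)!}\le\frac{s\pi k}{\ell}\le\frac{\delta k}{500}.$$

The third inequality uses $k\ge2$ and $\ell(\ell+3)\le2(\ell+1)!$.

Define two functions of $x$:

$$f=(h-\widehat h)\mathbf 1_{\mathcal E^c},\qquad w=Dz'\,\mathbf 1_{\mathcal E^c}+x\,\mathbf 1_{\mathcal E}.$$

They satisfy

$$\mathbb E\|f\|^2\le\varepsilon nv\le\varepsilon k,\qquad\mathbb E\|w\|^2\le4\beta^2\Gamma+\frac{\delta k}{500}.\tag{19}$$

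On $\mathcal E$, the vector $x-f-w$ is zero. Off $\mathcal E$, it equals $b+\pi\mathbf 1+D(z-z')$. Every feature used by $z-z'$ then has a reliable pattern $x\cap A_j\subseteq y$ of size at most $\ell$. In both cases,

$$x-f-w\in H(y).\tag{20}$$

### F.4 COMPARING THE TWO VARIATIONS

By (17), (18) and $L\ge2$,

$$\mathbb E\langle(I-\Pi)\xi,x\rangle=\mathbb E\|\xi\|^2-\mathbb E\|\Pi\xi\|^2\ge\frac{\delta k}4.$$

By (20), the same expectation equals

$$\mathbb E\langle\xi,f\rangle-\mathbb E\langle\Pi\xi,f\rangle+\mathbb E\langle(I-\Pi)\xi,w\rangle.$$

The last identity in (17) bounds the first term by $\frac{\delta}{1-\pi}\sqrt{nv}\sqrt{\varepsilon nv}=\delta k\sqrt\varepsilon$. Bound the other two by Cauchy–Schwarz, using (17), (18) and (19). Dividing by $\delta k$ gives

$$\frac14\le\sqrt\varepsilon+\sqrt{\frac{3\varepsilon}{2L\delta}}+\sqrt{\frac{4\beta^2\Gamma}{\delta k}}+\frac1{\sqrt{500}}.$$

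The first and last terms on the right sum to less than $3/20$. Applying Cauchy–Schwarz to the middle two yields

$$\frac1{100}\le\frac{11}{2\delta}\Big(\frac\varepsilon L+\frac{\beta^2\Gamma}k\Big).$$

Substituting $\delta=1/(20\ell)$ proves (8). ∎

## G OPTIMA OF THE SPARSE OBJECTIVES

### G.1 A COMPETITOR OF POLYNOMIAL WIDTH

Assume $\pi\le10^{-4}$ and $12\le k\le1/\pi$, so that $n\le\pi^{-2}$. Partition the inputs into at most $k/8+1$ blocks of size at most $\lceil8/\pi\rceil$. In each block, list the present inputs in order and cut the list into groups of eight, allowing one smaller final group.

For every nonempty set $T$ of at most eight inputs in one block, use the column $\mathbf 1_T/\sqrt{|T|}$. Its activation is $\sqrt{|T|}$ when $T$ is a group and zero otherwise. With $b=-\pi\mathbf 1$, this nonnegative code has

$$R=0,\qquad K\le\frac k4+1\le\frac k3,\qquad\mathbb E\|z\|_2^2=k,\qquad m\le n(9/\pi)^7\le\pi^{-11}.\tag{21}$$

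Its active columns are orthonormal, so $\beta=1$.

### G.2 PROOF OF COROLLARY 1

The code in (21) has $R+\lambda K\le\lambda k/3$. Any code with this property has $K+1\le k/2$ and relative error at most $\lambda/(3(1-\pi))\le c_{a,\eta}$. Apply (9) with $L=2$. ∎

### G.3 PROOF OF PROPOSITION 2

Let $A_j$ be exact scopes of size at most $s$. Keep only the patterns with at most one present input in $A_j$. Since $\theta|A_j|\le1$,

$$\mathbb E|z_j|\ge(1-\pi)^s\Big(|z_j(\varnothing)|+\theta\sum_{i\in A_j}|z_j(\{i\})|\Big)\ge\theta(1-\pi)^s\sum_{i=1}^n|z_j(\{i\})-z_j(\varnothing)|.$$

Exact reconstruction gives $e_i=D\big(z(\{i\})-z(\varnothing)\big)$. The columns have unit norm, so $\|z(\{i\})-z(\varnothing)\|_1\ge1$ for each $i$. Summing over $j$ gives

$$\mathbb E\|z\|_1\ge n\theta(1-\pi)^s=k(1-\pi)^{s-1}.$$

For $s=\lfloor0.4/\pi\rfloor$, this is at least $0.6k$. By Cauchy–Schwarz, the code in (21), padded with unused features, has

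$$\mathbb E\|z\|_1\le\sqrt{K\,\mathbb E\|z\|_2^2}\le k/\sqrt3<0.6k.$$

Hence no minimizer is $s$-local. ∎
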